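\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\rea}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{mythm}{\bf Theorem}
\newtheorem{myass}{\bf Assumption}
\newtheorem{mylem}{\bf Lemma}
\newtheorem{myprop}{\bf Proposition}
\newtheorem{myrem}{\bf Remark}
\newenvironment{pf}[1]{\par\noindent{\bf Proof of #1:}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title{Robust synchronization of diffusion PDEs with finite-time boundary agreement over switching digraphs with a common root set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the synchronization of identical boundary-controlled reaction-diffusion processes with stable zero dynamics. The inputs are corrupted by Lipschitz, possibly unbounded, disturbances. The network switches, a bounded number of times per unit time, among finitely many directed graphs with the same nonempty set of roots. A super-twisting protocol is proposed which uses only exact differences of boundary values, and no time derivatives. Two tunings are analyzed. The first has large constant gains. On strongly connected graphs its relay gain need only exceed the Lipschitz constant of the disturbances, and this threshold cannot be lowered. The second tuning is adaptive and uses a common clock. It needs no knowledge of the coefficients, the graphs or the disturbance bound, and its gains are eventually constant. In both cases solutions exist, and along every solution the boundary values agree after a finite time. The full profiles then synchronize at a graph-independent exponential rate, which no protocol based on collocated boundary values can improve.
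\end{abstract}

\begin{IEEEkeywords}
Synchronization, Heat equation, Boundary control, Sliding-mode control, Directed graphs, Switching networks.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{} group of dynamical agents is synchronized when their states approach one another, although each agent sees only a few neighbors. For diffusion processes, such as heated bars, sensing and actuation are often confined to one end of each agent. A local interaction rule must then align whole spatial profiles through scalar boundary signals, in spite of the disturbances which enter with the control.

Pilloni, Pisano, Orlov and Usai \cite{PPOU} solved this problem for identical heat equations with Neumann actuation, building on the single-agent design of \cite{PO}. Their main result \cite[Theorem 2]{PPOU} gives asymptotic synchronization on a fixed, connected, undirected graph, for $C^2$ disturbances whose derivatives have a known bound $\Pi$. The protocol integrates two relays, with gains $b>\Pi$ and $a>b+\Pi$. It uses the time derivatives of the boundary values, including the absolute derivative of each agent. The initial data are compatible and of class $H^4$, and well-posedness of the closed loop is assumed. Directed graphs, switching graphs and more general agents are listed there as future work.

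Later papers address parts of this program. A leader-follower version is given in \cite{OPPU}. Deutscher \cite{Deu} treats uncertain parabolic agents on a fixed digraph, by in-domain state feedback, for disturbances generated by a known finite-dimensional model. Qiu and Su \cite{QS} obtain adaptive consensus of parabolic agents on switching connected graphs with an observer-type law. Bi, Zheng, Zhu and Zhang \cite{BZZZ} consider a directed cycle with a reference known to all agents. They reject an observable Dirichlet disturbance by model-based PDE observers, and prove input-to-state stability for the other disturbances. For a single diffusion equation, \cite{GOSP} obtains exponential tracking with a continuous collocated sliding-mode control and a known disturbance bound. For single boundary-controlled systems, see also the super-twisting design in \cite{BMP} and the active disturbance rejection in \cite{HP}. We know of no earlier result that exactly rejects arbitrary Lipschitz disturbances in a directed or switching network of diffusion PDEs from relative boundary values alone.

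The present work gives such a result. The main statement is Theorem~\ref{th2}. It covers all plants, graphs and disturbances of \cite[Theorem 2]{PPOU} and, with a different protocol, strengthens that theorem as follows.
\begin{itemize}
\item The graph may be any digraph with a spanning tree. It may also switch, at any bounded rate, among finitely many such digraphs with the same set of roots.
\item Each agent uses one weighted sum of differences of boundary values. It needs no derivative, no absolute measurement and no bound on the disturbance.
\item The common coefficients of the agents may be unknown and spatially varying. The agents may be unstable, provided that their zero dynamics are stable.
\item Existence of solutions is proved for all $H^1$ initial data, and the conclusions hold for every solution.
\item The boundary values agree in finite time, and the profiles synchronize at the best exponential rate that collocated sensing allows.
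\end{itemize}
The adaptive tuning of Theorem~\ref{th2} requires a common clock. Theorem~\ref{th1} uses constant gains and no clock, but the gains depend on the problem data. Measurements are noise-free throughout, as in \cite{PPOU}.

Several tools are borrowed. The feedback is Levant's super-twisting algorithm \cite{Lev} with the linear terms of \cite{MO}. Raising a gain until sliding is detected is a known device, see, e.g., \cite{NM}. Lyapunov functions built from a convex potential and its conjugate are used for finite-dimensional sliding-mode networks by Aldana-L\'opez \cite{Ald} and in earlier work cited there. Weighting a Lyapunov function with a timer is standard for hybrid systems \cite{LNT}. Our finite-time argument is an iteration in the style of De Giorgi \cite{DG}. The new steps are Lemmas~\ref{lem:energy} and~\ref{lem:ext}. The first is an energy estimate for the PDE network which tolerates unequal gains and switching. The second obtains finite-time boundary agreement by repeatedly transferring the effect of the interior state to the disturbance.

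Section~\ref{sec2} collects preliminary facts. Constant gains are treated in Section~\ref{sec3} and self-tuned gains in Section~\ref{sec4}. Section~\ref{sec5} proves the optimality statements, and Section~\ref{sec6} concludes. The two central lemmas are proved in the Appendix.

\section{Mathematical Preliminaries and Notations}\label{sec2}

\subsection{Diffusion profiles and convex potentials}

The Euclidean norm is $|\cdot|$, and $H^1,H^2$ are the Sobolev spaces on $(0,1)$. The sign function is multi-valued, with $\sgn(0)=[-1,1]$. The letter $C$ denotes positive constants which may change from line to line. Differential identities and inequalities in time are meant in integrated form.

Let $\theta,c\in L^\infty(0,1)$ with $\operatorname{ess\,inf}\theta>0$, and define
\begin{equation}\label{lambda}
\lambda=\min\left\{\frac{\int_0^1(\zeta'^2-c\,\zeta^2/\theta)\,d\varsigma}{\int_0^1\zeta^2/\theta\,d\varsigma}:\ \zeta\in H^1\setminus\{0\},\ \zeta(1)=0\right\}.
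\end{equation}
We suppose throughout that $\lambda>0$. For constant coefficients, $\lambda=\theta\pi^2/4-c$.

Let $h\in W^{2,\infty}(0,1)$ solve $\theta h''+ch=0$ with $h(0)>0$ and $h'(0)=0$. If $h$ vanished at some $\varsigma_0\in(0,1]$, its restriction to $[0,\varsigma_0]$, extended by zero, would make the quotient in \eqref{lambda} zero. Hence $h>0$ on $[0,1]$, and we normalize $h(1)=1$. Put
\[
dm=\frac{h^2}{\theta}\,d\varsigma,\qquad m_0=m([0,1]),\qquad r=-h'(1),\qquad
\chi(\varsigma)=\int_\varsigma^1\frac{m([0,\xi])}{h(\xi)^2}\,d\xi\ge0 .
\]
The norm and inner product of $L^2(m)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The operator $\cA\zeta=-\theta h^{-2}(h^2\zeta')'$, with domain $\{\zeta\in H^2:\zeta'(0)=\zeta(1)=0\}$, is self-adjoint in $L^2(m)$. Substituting $h\zeta$ in \eqref{lambda} shows that its least eigenvalue is $\lambda$.

A function $X\in C(I;H^1)$ is called a \emph{profile with flux} $f\in L^\infty_{\rm loc}(I)$ on a time interval $I$ if
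\begin{equation}\label{weak}
\frac{d}{dt}\langle X,\zeta\rangle=-\int_0^1h^2X_\varsigma\zeta'\,d\varsigma+f(t)\zeta(1)\qquad\text{for all }\zeta\in H^1 .
\end{equation}
Vector profiles are defined componentwise. We write $X(t)$ for $X(\cdot,t)$.

\begin{mylem}\label{lem:heat}
The following statements hold.

(a) For $X(0)\in H^1$ and $f\in L^\infty_{\rm loc}[0,\infty)$ there is exactly one profile. It satisfies $X(1,\cdot)=y^0+G*f$, where $y^0$ is continuous and depends only on $X(0)$, and $G\in L^1_{\rm loc}[0,\infty)$ is a fixed kernel.

(b) Let $X$ be an $\rea^n$-valued profile with flux $f$, and let $F:\rea^n\to\rea$ be convex. Then
\begin{align}
\frac{d}{dt}\int F(X)\,dm&\le\nabla F(X(1,t))^Tf\qquad\text{if }F\in C^1,\label{conv1}\\
\frac{d}{dt}\int \chi F(X)\,dm&\le m_0F(X(1,t))-\int F(X)\,dm.\label{conv2}
\end{align}

(c) For $D_0\in L^2(m)$, the function $D(t)=\ee^{-t\cA}D_0$ is a profile on $(0,\infty)$ with $D(1,t)=0$. Its flux $g=D_\varsigma(1,\cdot)$ satisfies
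\begin{equation}\label{flux}
|g(t)|\le Ct^{-3/4}\|D_0\|,\qquad|\dot g(t)|\le Ct^{-7/4}\|D_0\|,\qquad t>0.
\end{equation}
Moreover, $\|D(t)\|_{H^2}\le C\ee^{-\lambda t}\|D_0\|$ for $t\ge1$.

(d) Every profile on $[0,\infty)$ satisfies
\begin{equation}\label{dir}
\|X(t)-\ee^{-t\cA}X(0)\|\le C\int_0^t(t-s)^{-3/4}|X(1,s)|\,ds .
\end{equation}
\end{mylem}

\begin{pf}{Lemma \ref{lem:heat}}
(a) Let $\cB$ be the self-adjoint operator of the form $\int h^2\zeta'^2d\varsigma$ on $H^1$, and let $\delta_1$ be evaluation at $1$. For $t\le1$ the spectral theorem gives $\|\ee^{-t\cB}\zeta\|_{H^1}\le Ct^{-1/2}\|\zeta\|$. The trace inequality $\zeta(1)^2\le C\|\zeta\|\|\zeta\|_{H^1}$ and duality give $\|\ee^{-t\cB}\delta_1\|\le Ct^{-1/4}$. Hence $\|\ee^{-t\cB}\delta_1\|_{H^1}\le Ct^{-3/4}$, and
\[
X(t)=\ee^{-t\cB}X(0)+\int_0^t\ee^{-(t-s)\cB}\delta_1f(s)\,ds
\]
is continuous in $H^1$. Testing \eqref{weak} with the eigenfunctions of $\cB$ shows that this is the unique profile. Evaluation at $\varsigma=1$ gives the formula.

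(b) By mollifying $X$ in time and $F$ in its argument, we may assume that $X\in C^1(I;H^1)$ and that $F$ is smooth. Test \eqref{weak} with $\nabla F(X)$ and discard the nonpositive Hessian term. This gives \eqref{conv1}. Testing with $\chi\nabla F(X)$, which vanishes at $1$, bounds the left side of \eqref{conv2} by
\[
-\int_0^1h^2\chi'\,(F(X))_\varsigma\,d\varsigma=\int_0^1m([0,\varsigma])\,(F(X))_\varsigma\,d\varsigma .
\]
Integration by parts gives \eqref{conv2}.

(c) One has $g^2=2\int_0^1h^2D_\varsigma(h^2D_\varsigma)_\varsigma\,d\varsigma\le C\|\cA^{1/2}D\|\|\cA D\|$. The same bound holds for $\dot g$ with $D$ replaced by $\cA D$. All claims now follow from the spectral theorem.

(d) Let $\cA\zeta=\lambda'\zeta$. Then $\zeta'(1)=-\lambda'\langle1,\zeta\rangle$, and \eqref{weak} gives $\frac d{dt}\langle X,\zeta\rangle=-\lambda'\langle X,\zeta\rangle+\lambda'\langle1,\zeta\rangle X(1,t)$. Therefore
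\[
X(t)-\ee^{-t\cA}X(0)=\int_0^t\big(\cA\ee^{-(t-s)\cA}1\big)X(1,s)\,ds .
\]
In (c) one has $g(t)=-\langle D_0,\cA\ee^{-t\cA}1\rangle$, so \eqref{flux} yields $\|\cA\ee^{-t\cA}1\|\le Ct^{-3/4}$.
\end{pf}

The protocol and its analysis use the functions
\[
\varphi(s)=|s|^{1/2}\sgn(s)+s,\qquad\Phi(s)=\tfrac23|s|^{3/2}+\tfrac12s^2,\qquad\Phi^*(z)=\int_0^z\varphi^{-1}(\xi)\,d\xi .
\]
Here $\Phi'=\varphi$, and $\Phi^*$ is the convex conjugate of $\Phi$. For $\rho\ge1$,
\begin{equation}\label{Phi}
\Phi(\rho s)\le\rho^2\Phi(s),\quad\Phi^*(\rho z)\le\rho^3\Phi^*(z),\quad\Phi^*(z)\le\tfrac13|z|^3,\quad\Phi^*(\varphi(s))\le\Phi(s).
\end{equation}
The first inequality is immediate. The others follow, in order, from $|\varphi(\rho^2s)|\ge\rho|\varphi(s)|$, from $|\varphi^{-1}(z)|\le z^2$, and from $\Phi^*(\varphi(s))=\frac13|s|^{3/2}+\frac12s^2$.

\subsection{Directed graphs and their Laplacian matrices}

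A weighted digraph on $\{1,\dots,N\}$ is given by weights $\alpha_{ij}\ge0$, where $\alpha_{ij}>0$ means that agent $i$ receives information from agent $j$. Its Laplacian is defined by $(\cL x)_i=\sum_j\alpha_{ij}(x_i-x_j)$. A vertex is a \emph{root} if information can flow from it to every vertex. The set $\cR$ of roots is nonempty exactly when there is a directed spanning tree. The remaining vertices form the set $\cF$ of \emph{followers}. The roots induce a strongly connected subgraph and receive nothing from the followers, so
\[
\cL=\begin{bmatrix}\cL_{\cR\cR}&0\\ \cL_{\cF\cR}&\cL_{\cF\cF}\end{bmatrix}.
\]
We use the following classical facts for $\cR\neq\emptyset$ \cite[Ch.~6]{BP}. The kernel of $\cL_{\cR\cR}$ consists of the constant vectors, and its left kernel is spanned by a positive vector. The block $\cL_{\cF\cF}$, when present, is a nonsingular M-matrix. Hence $P\cL_{\cF\cF}+\cL_{\cF\cF}^TP$ is positive definite for some positive diagonal $P$.

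\begin{mylem}\label{lem:graph}
Let $\cR\ne\emptyset$, and let $M$ be $\cL_{\cR\cR}$ or $\cL_{\cF\cF}$. There are $P=\operatorname{diag}(p_i)>0$ and $\mu>0$ with the following properties.

(a) $x\in\operatorname{ran}M$ if and only if $\xi^TPx=0$ for all $\xi\in\ker M$.

(b) $x^TPMx\ge\mu\,x^TPx$ whenever $x$ has the same sign pattern as some vector of $\operatorname{ran}M$.
\end{mylem}

\begin{pf}{Lemma \ref{lem:graph}}
For the follower block this restates the facts above. For the root block take $p>0$ with $p^TM=0$, which gives (a). Then $x^TPMx=\frac12\sum_{i,j}p_i\alpha_{ij}(x_i-x_j)^2$, and this form vanishes only on constant vectors. By (a), the vectors in (b) lie in the closed cone $\{\min_ix_i\le0\le\max_ix_i\}$. This cone contains no nonzero constant vector, so (b) follows by compactness.
\end{pf}

\section{Robust synchronization with constant gains}\label{sec3}

Consider $N\ge2$ agents governed by
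\begin{equation}\label{plant}
\begin{gathered}
Q_{i,t}(\varsigma,t)=\theta(\varsigma)Q_{i,\varsigma\varsigma}(\varsigma,t)+c(\varsigma)Q_i(\varsigma,t),\\
Q_{i,\varsigma}(0,t)=0,\qquad Q_{i,\varsigma}(1,t)=u_i(t)+\psi_i(t),
\end{gathered}
\end{equation}
with controls $u_i$, disturbances $\psi_i$ and boundary values $y_i(t)=Q_i(1,t)$. The model of \cite{PPOU} has constant $\theta$ and $c=0$.

\begin{myass}\label{as1}
The coefficients $\theta,c\in L^\infty(0,1)$ satisfy $\operatorname{ess\,inf}\theta>0$ and $\lambda>0$. The initial states belong to $H^1$. The disturbances are Lipschitz, with $|\dot\psi_i|\le\Pi$ almost everywhere for some finite $\Pi$.
\end{myass}

\begin{myass}\label{as2}
The Laplacian $\cL(t)$ is piecewise constant and right-continuous, with at most $N_0$ switchings in any closed interval of length one. It ranges over a finite family of weighted digraphs which all have the same nonempty root set $\cR$.
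\end{myass}

The condition $\lambda>0$ says that an agent whose boundary value is held at zero is exponentially stable. Assumption~\ref{as2} includes every fixed digraph with a spanning tree, switching among strongly connected digraphs, and switching leader-follower networks with a fixed leader.

The objective is to ensure that, for some finite $T$ and $C$ depending on the solution, and for all $i,j$,
\begin{align}
y_i(t)&=y_j(t),&&t\ge T,\label{goal1}\\
\|Q_i(t)-Q_j(t)\|_{H^2}+|(u_i+\psi_i)(t)-(u_j+\psi_j)(t)|&\le C\ee^{-\lambda t},&&t\ge T+1.\label{goal2}
\end{align}
In particular, \eqref{goal2} gives exponential synchronization uniformly in $\varsigma\in[0,1]$.

Agent $i$ measures only $e_i(t)=\sum_j\alpha_{ij}(t)(y_i(t)-y_j(t))$ and applies
\begin{equation}\label{prot}
\begin{aligned}
u_i&=-k_i|e_i|^{1/2}\sgn(e_i)-k_i^2e_i+v_i=-\varphi(k_i^2e_i)+v_i,\\
\dot v_i&\in-a_i\sgn(e_i)-k_i^3e_i,
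\end{aligned}
\end{equation}
with positive gains $k_i,a_i$ and arbitrary $v_i(0)$.

A \emph{solution} consists of weak solutions $Q_i\in C([0,\infty);H^1)$ of \eqref{plant} and locally absolutely continuous functions $v_i$ such that \eqref{prot} holds, the inclusion almost everywhere. Put $Y_i=Q_i/h$. Testing \eqref{plant} with $h\zeta/\theta$ and using $\theta h''+ch=0$ shows that \eqref{plant} is equivalent to the statement
\begin{equation}\label{Y}
Y_i\text{ is a profile with flux }u_i+\psi_i+ry_i,\qquad y_i=Y_i(1,\cdot).
\end{equation}

\begin{mylem}\label{lem:ex}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and let continuous gains be prescribed on a compact time interval. Then \eqref{plant}, \eqref{prot} has a solution on that interval for all initial data.
\end{mylem}

\begin{pf}{Lemma \ref{lem:ex}}
Let the interval be $[0,T]$. For $\epsilon>0$ replace $y(t)$ by $y(t-\epsilon)$ in $e$ and in the term $ry$ of \eqref{Y}, with $y(t)=y(0)$ for $t<0$, and select $\sgn(0)=0$. By Lemma~\ref{lem:heat}(a) this problem can be solved in steps of length $\epsilon$. Its boundary values and fluxes satisfy
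\[
y^\epsilon=y^0+G*f^\epsilon,\qquad|f^\epsilon(t)|\le C\big(1+\max_{s\le t}|y^\epsilon(s)|\big).
\]
Choose $\rho>0$ with $C\int_0^T|G(t)|\ee^{-\rho t}dt\le\frac12$. Then $\max_t\ee^{-\rho t}|y^\epsilon(t)|$ is bounded uniformly in $\epsilon$. So the $f^\epsilon$ are uniformly bounded, and the $y^\epsilon$ are equicontinuous because $G\in L^1(0,T)$.

Along a sequence $\epsilon\to0$, the $y^\epsilon$ converge uniformly to some $y$, and the relay signals converge weakly-$*$ to functions $\sigma_i$ with $|\sigma_i|\le1$. At each time with $e_i(t)\ne0$ the $i$-th relay signal eventually equals $\sgn e_i(t)$. Hence $\sigma_i\in\sgn(e_i)$ almost everywhere. The $v^\epsilon$ and $f^\epsilon$ converge uniformly, and the limit flux $f$ satisfies $y=y^0+G*f$. The profile with flux $f$ gives the required solution.
\end{pf}

\begin{myrem}
Solutions need not be unique: when $e=0$, any common value of the relays moves all agents together. All results below hold for every solution. With continuous gains, the controls are continuous except possibly at switching instants.\hfill$\square$
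\end{myrem}

Roots and followers are analyzed through one error system. Let $M(t)\in\rea^{n\times n}$ be either the root block of $\cL(t)$ for all $t$, or the follower block for all $t$. Its kernel $\cK$ does not depend on $t$. A tilde denotes orthogonal projection onto $\cK^\perp$. The error system is
\begin{equation}\label{err}
\begin{gathered}
X\text{ is an $\rea^n$-valued profile with flux }w-z+rX(1,t),\\
e=M(t)X(1,t),\qquad z_i=\varphi(k_i^2e_i),\qquad\dot w_i\in-a_i\sgn(e_i)-k_i^3e_i+d_i .
\end{gathered}
\end{equation}
By \eqref{Y}, the roots satisfy \eqref{err} with
\begin{equation}\label{roots}
X_i=Y_i,\qquad w_i=v_i+\psi_i,\qquad|d_i|=|\dot\psi_i|\le\Pi,\qquad i\in\cR .
\end{equation}
Suppose that the boundary values of the roots agree for $t\ge T_1$, and fix a root $o$. Then $e_o=0$ and $|\dot v_o|\le a_o$ for $t\ge T_1$. The rows of $\cL$ sum to zero, so on $[T_1,\infty)$ the followers satisfy \eqref{err} with
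\begin{equation}\label{foll}
X_i=Y_i-Y_o,\qquad w_i=v_i+\psi_i-v_o-\psi_o,\qquad|d_i|\le2\Pi+a_o,\qquad i\in\cF .
\end{equation}
In both cases the desired agreement is $\tilde X(1,t)=0$. The error is measured by
\begin{equation}\label{S}
S(t)=\int\big(\Phi(|\tilde X|)+\chi|\tilde X|\big)\,dm+\Phi^*(|\tilde w|),
\end{equation}
which is continuous and involves neither the gains nor the active graph. Given $a_0>0$ and $k_*$, the gains are called \emph{admissible} on an interval if they are locally Lipschitz and nondecreasing there, and
\[
k_i\ge k_*,\qquad a_0\le a_i\le k_i .
\]

\begin{mylem}\label{lem:energy}
Let $0<\Delta<a_0$. There are $k_*\ge\max\{1,a_0\}$, $C_0\ge1$, $q\ge1$ and $\gamma>0$, depending only on $\theta$, $c$, the graph family, $N_0$, $\Delta$ and $a_0$, with the following property. Let \eqref{err} hold on $[s,t]$ with admissible gains and $|d_i|\le\Delta$.

(a) If $t-s\le1$ and $k_i\le K$ on $[s,t]$ for all $i$, then
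\[
S(t)+\int_s^t\big(|\tilde X(1,t')|+|\tilde w(t')|^2\big)\,dt'\le C_0K^qS(s).
\]

(b) If all $k_i$ equal one constant $K$ and all $a_i$ equal one constant on $[s,t]$, then
\[
S(t)\le C_0K^q\ee^{-\gamma(t-s)}S(s).
\]
\end{mylem}

\begin{mylem}\label{lem:ext}
In the setting of Lemma~\ref{lem:energy}, let $0\le\Delta_0<\Delta$. There is $\epsilon_*>0$, depending only on the same data and on $\Delta_0$, with the following property. Let \eqref{err} hold on $[s,\infty)$ with admissible gains and $|d_i|\le\Delta_0$. If $k_i\le K$ on $[s,s+1]$ for all $i$, and $S(s)\le\epsilon_*K^{-24q}$, then $\tilde X(1,t)=0$ for all $t\ge s+1$.
\end{mylem}

Both lemmas are proved in the Appendix. The first result follows from them directly.

\begin{mythm}\label{th1}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and choose
\begin{equation}\label{tune}
a>\Pi,\qquad a'>a+2\Pi .
\end{equation}
There is $\bar k$, depending only on $\theta$, $c$, the graph family, $N_0$, $\Pi$, $a$ and $a'$, with the following property. Apply \eqref{prot} with $k_i\equiv k\ge\bar k$ for all agents, $a_i\equiv a$ for the roots and $a_i\equiv a'$ for the followers. Then solutions exist on $[0,\infty)$, and every solution satisfies \eqref{goal1}--\eqref{goal2}. For strongly connected graphs there are no followers, and only $a>\Pi$ is required in \eqref{tune}.\hfill$\square$
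\end{mythm}

\begin{pf}{Theorem \ref{th1}}
Existence follows from Lemma~\ref{lem:ex} on successive intervals. For the roots \eqref{roots} take $\Delta_0=\Pi$, $a_0=a$ and $\Delta\in(\Delta_0,a_0)$. If $k\ge k_*$, Lemma~\ref{lem:energy}(b) gives $S(t)\to0$. By Lemma~\ref{lem:ext} the boundary values of the roots agree after a finite time. For the followers \eqref{foll} repeat the argument with $\Delta_0=a+2\Pi$ and $a_0=a'$. This proves \eqref{goal1}, with $\bar k$ the larger of the two values of $k_*$.

For $t\ge T$ the profile $Y_i-Y_j$ vanishes at $\varsigma=1$ and has flux $(u_i+\psi_i)-(u_j+\psi_j)$. By \eqref{dir} it equals $\ee^{-(t-T)\cA}(Y_i(T)-Y_j(T))$. Lemma~\ref{lem:heat}(c) and $h\in W^{2,\infty}$ now give \eqref{goal2}.
\end{pf}

\section{Robust synchronization with self-tuned gains}\label{sec4}

The gains of Theorem~\ref{th1} depend on global data. This dependence is now removed. Fix once and for all a nondecreasing unbounded sequence with $1\le\kappa_\nu\le2^\nu$ for $\nu\ge0$, for example $\kappa_\nu=\nu+1$. Agent $i$ sets $a_i=k_i$ and $k_i(0)=k_i(1)=1$. At each integer time $j\ge1$, with $\nu$ defined by $2^\nu\le j<2^{\nu+1}$, it sets
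\begin{equation}\label{adapt}
k_i(j+1)=\begin{cases}k_i(j)&\text{if }e_i\equiv0\text{ on }[j-1,j],\\ \kappa_\nu&\text{otherwise,}\end{cases}
\end{equation}
and interpolates linearly on $[j,j+1]$. The rule is causal and local, and the gains are continuous and nondecreasing.

\begin{mythm}\label{th2}
Apply the protocol \eqref{prot}, \eqref{adapt} with $a_i=k_i$ to any network \eqref{plant} satisfying Assumptions~\ref{as1} and~\ref{as2}. Then solutions exist on $[0,\infty)$, and every solution satisfies \eqref{goal1}--\eqref{goal2}. After a finite time all gains are constant and all controls are Lipschitz. The protocol does not depend on $\theta$, $c$, $\Pi$, $N$, $N_0$ or the graph family.\hfill$\square$
\end{mythm}

\begin{pf}{Theorem \ref{th2}}
The gains on $[j,j+1]$ are known at time $j$, so existence follows from Lemma~\ref{lem:ex} by induction on $j$.

Suppose that the roots or the followers satisfy \eqref{err} on a half-line, with $|d_i|\le\Delta_0$ for some finite $\Delta_0$. We claim that $\tilde X(1,t)=0$ for all large $t$. Take the constants of Lemmas~\ref{lem:energy} and~\ref{lem:ext} for $\Delta=\Delta_0+1$ and $a_0=\Delta_0+2$. The following observation is used twice. At times when $e_i=0$, the $i$-th relations in \eqref{err} read $z_i=0$ and $|\dot w_i-d_i|\le a_i$. They remain true if $k_i$ and $a_i$ are replaced by larger numbers.

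\emph{Step 1: admissible gains.} By \eqref{adapt}, either $e_i$ vanishes for all large $t$, or $k_i\to\infty$. So there is $T_2$ such that each $i$ satisfies $e_i\equiv0$ or $k_i\ge k_*$ on $[T_2,\infty)$. By the observation, \eqref{err} holds on $[T_2,\infty)$ with the admissible gains $\hat a_i=\hat k_i=\max\{k_i,k_*\}$.

\emph{Step 2: decay.} Let $\nu$ be so large that $2^\nu\ge T_2$ and $\kappa_\nu\ge k_*$, and put $I_\nu=[2^\nu,2^{\nu+1}]$. On $I_\nu$ one has $\hat k_i\le\kappa_\nu\le2^\nu$. If $e_i\not\equiv0$ on $I_\nu$, let $j_i$ be the least integer in $I_\nu$ with $e_i\not\equiv0$ on $[j_i-1,j_i]$. Within $I_\nu$, one has $e_i=0$ before time $j_i-1$ and $k_i=\kappa_\nu$ after time $j_i+1$.

Remove the intervals $[j_i-1,j_i+1]$ from $I_\nu$. The removed set consists of at most $2n$ unit intervals, to which Lemma~\ref{lem:energy}(a) applies with the gains of Step~1. The rest consists of at most $n+1$ intervals. On these, every $i$ has $e_i=0$ or $k_i=\kappa_\nu$. By the observation, \eqref{err} holds there with all gains equal to $\kappa_\nu$, so Lemma~\ref{lem:energy}(b) applies. Since $S$ does not involve the gains,
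\[
S(2^{\nu+1})\le\big(C_02^{\nu q}\big)^{3n+1}\exp\big(-\gamma(2^\nu-2n)\big)S(2^\nu).
\]
For large $\nu$ the factor on the right is at most $\exp(-\gamma2^{\nu-1})$. Hence $2^{24q\nu}S(2^\nu)\to0$.

\emph{Step 3: agreement.} For large $\nu$, Lemma~\ref{lem:ext} applies with $s=K=2^\nu$ and the gains of Step~1. This proves the claim.

Apply the claim to the roots \eqref{roots}. Their boundary values agree after a finite time, so by \eqref{adapt} their gains become constant. The bound in \eqref{foll} is then finite, and the claim applies to the followers. This proves \eqref{goal1}, and \eqref{goal2} follows as in Theorem~\ref{th1}. Finally, $e=0$ for $t\ge T$. Hence all gains are eventually constant, and $u_i=v_i$ with $|\dot v_i|\le a_i$.
\end{pf}

\begin{myrem}
As in \cite{PPOU}, the common trajectory is not prescribed, and it need not be bounded. The test in \eqref{adapt} presupposes exact measurements. With persistent noise the gains could grow without bound, and no claim is made for that case.\hfill$\square$
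\end{myrem}

\section{Limits of Performance}\label{sec5}

The next result shows that the rate $\lambda$, the relay threshold $\Pi$ and the restriction to identical agents are not artifacts of the proofs. In (a) and (c) a protocol is any rule, centralized or not, which produces the controls from the stated measurements and admits global solutions.

\begin{myprop}\label{prop}
(a) Let $\Pi>0$. No protocol which measures only $y_1,\dots,y_N$ guarantees $\|Q_1(t)-Q_2(t)\|=o(\ee^{-\lambda t})$ for all initial states and disturbances allowed by Assumption~\ref{as1}.

(b) Apply \eqref{prot} with constant gains and $a_i\equiv a<\Pi$. If $\psi_1=\Pi t$ and $\psi_2=-\Pi t$, then no solution satisfies $\max_{i,j,\varsigma}|Q_i(\varsigma,t)-Q_j(\varsigma,t)|\to0$.

(c) Let $c=0$, and let the agents have constant diffusivities $\theta_i$ with $\theta_1\ne\theta_2$. No protocol which measures only the differences $y_i-y_j$ guarantees $Q_1-Q_2\to0$ in $L^2(0,1)$ for all initial states in $H^1$ and all constant disturbances.
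\end{myprop}

\begin{pf}{Proposition \ref{prop}}
(a) Take a closed-loop solution without disturbances. Let $\zeta$ be a minimizer in \eqref{lambda}, so that $\theta\zeta''+c\zeta=-\lambda\zeta$ and $\zeta'(0)=\zeta(1)=0$. Add $\epsilon\ee^{-\lambda t}\zeta$ to $Q_1$ and $\epsilon\ee^{-\lambda t}\zeta'(1)$ to $\psi_1$. The measurements are unchanged, so this is another closed-loop solution with the same controls. Its disturbance is allowed for small $\epsilon>0$. The two solutions cannot both have error $o(\ee^{-\lambda t})$.

(b) Synchronization would give $e\to0$. Then $\frac d{dt}(v_1+\psi_1-v_2-\psi_2)\ge2(\Pi-a)-o(1)$, and the flux of $Y_1-Y_2$ tends to $+\infty$. By \eqref{weak}, $\langle Y_1-Y_2,1\rangle\to+\infty$, which is a contradiction.

(c) Take a closed-loop solution without disturbances. Add $t+(\varsigma^2-1)/(2\theta_i)$ to each $Q_i$ and $1/\theta_i$ to each $\psi_i$. The agent equations and the measurements are preserved. The difference $Q_1-Q_2$ changes by a fixed nonzero function, so it cannot tend to zero in both solutions.
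\end{pf}

\section{Conclusion}\label{sec6}

One derivative-free protocol synchronizes every network of identical reaction-diffusion agents \eqref{plant} with stable zero dynamics and Lipschitz boundary disturbances, over switching digraphs satisfying Assumption~\ref{as2}. The boundary values agree in finite time, and the profiles converge to one another at the optimal rate $\lambda$. For the heat equations of \cite{PPOU} this rate is $\theta\pi^2/4$ on every connected graph.

The analysis does not cover root sets that change in time, switching without a rate bound, measurement noise or communication delays. These cases are left open.

\appendices

\section{Proof of Lemma \ref{lem:energy}}

For each graph of the family fix $P$ as in Lemma~\ref{lem:graph}, and take a common $\mu$. Put $E=MX$ and
\[
\Phi_i(x)=k_i^{-2}\Phi(k_i^2x)=\tfrac23k_i|x|^{3/2}+\tfrac12k_i^2x^2,\qquad\Phi_i^*=k_i^{-2}\Phi^*,\qquad\Gamma_i(x)=a_i|x|+k_i^3x^2 .
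\]
Then $\Phi_i^*$ is the conjugate of $\Phi_i$, and $z_i=\Phi_i'(e_i)$.

\emph{Step 1: constants.} The seminorms $|Mx|$ and $|\tilde x|$ are equivalent. Hence there is $C_1\ge1$, depending only on the graph family, such that
\begin{equation}\label{equiv}
\begin{aligned}
C_1^{-1}F(|\tilde x|)&\le\sum_ip_iF((Mx)_i)\le C_1F(|\tilde x|),\\
C_1^{-1}F(|\tilde x|)&\le\min_{\xi\in\cK}\sum_ip_iF(x_i-\xi_i)\le C_1F(|\tilde x|)
\end{aligned}
\end{equation}
for every continuous even $F\ge0$ which increases on $[0,\infty)$ and satisfies $F(\rho\,\cdot)\le\rho^3F$ for $\rho\ge1$. This class contains $\Phi_i$, $\Phi_i^*$ and $\Gamma_i$ for all gains. Define
\[
J=3C_1^2,\quad\Omega=J^{N_0},\quad b=2\Omega C_1+1,\quad\Lambda=C_1(bm_0+1),\quad\epsilon=1-\Delta/a_0 .
\]
Note that $\Lambda\ge2m_0+1$. Fix $\beta\ge16m_0$ with $\beta\epsilon\ge m_0+\Lambda+1$. These constants do not depend on $k_*$. The number $\eta=k_*^{-1/2}\le1$ will be chosen small in Steps 3 and 5.

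\emph{Step 2: the functional.} Let
\[
H=\min_{\xi\in\cK}\sum_ip_i\Phi_i^*(w_i-\xi_i).
\]
By strict convexity and coercivity the minimizer $\xi$ is unique and depends continuously on $(w,k)$. Put
\[
z^*=w-\xi,\qquad e_i^*=k_i^{-2}\varphi^{-1}(z_i^*),\qquad\hat z=z-z^* .
\]
For a fixed graph, the envelope theorem shows that $H$ is $C^1$ in $(w,k)$, with $\partial H/\partial w_i=p_ie_i^*$ and $\partial H/\partial k_i\le0$. The optimality condition and Lemma~\ref{lem:graph}(a) give $e^*\in\operatorname{ran}M$. Since $\varphi$ is strictly increasing, $\hat z$ has the sign pattern of $e-e^*\in\operatorname{ran}M$. Therefore
\begin{equation}\label{coerc}
\hat z^TPM\hat z\ge\mu\sum_ip_i\hat z_i^2 .
\end{equation}
Define
\[
W_0=\sum_ip_i\int\Phi_i(E_i)\,dm+\beta H,\qquad W=W_0-\sum_ip_iw_i\langle E_i,1\rangle .
\]
By Lemma~\ref{lem:graph}(a), $w$ may be replaced by $z^*$ in the last sum. Young's inequality and \eqref{Phi} give
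\[
|z_i^*E_i|\le\Phi_i(E_i/2)+\Phi_i^*(2z_i^*)\le\tfrac12\Phi_i(E_i)+8\Phi_i^*(z_i^*).
\]
As $\beta\ge16m_0$, it follows that
\begin{equation}\label{WW}
\tfrac12W_0\le W\le\tfrac32W_0 .
\end{equation}

\emph{Step 3: dissipation between switchings.} Since $Mw=Mz^*$, the profile $E$ has flux $f=-M\hat z+re$. This vector lies in $\operatorname{ran}M$, so $w^TPf=z^{*T}Pf$. Apply \eqref{conv1} to $|x|^{3/2}$ and to $x^2$, and use the product rule for the gains. Together with $\frac d{dt}\langle E_i,1\rangle=f_i$ and \eqref{WW}, this gives
\[
\dot W\le\hat z^TPf+\sum_ip_i\dot w_i\big(\beta e_i^*-\langle E_i,1\rangle\big)+4W\sum_i\dot k_i/k_i .
\]
By \eqref{coerc},
\begin{equation}\label{W1}
\dot W\le\sum_ip_i\Big(-\mu\hat z_i^2+r\hat z_ie_i-\dot w_i\langle E_i,1\rangle+\beta e_i^*\dot w_i\Big)+4W\sum_i\dot k_i/k_i .
\end{equation}

We estimate one summand and omit the index $i$. In
\[
\hat z=k\big(|e|^{1/2}\sgn e-|e^*|^{1/2}\sgn e^*\big)+k^2(e-e^*)
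\]
the two terms have the same sign, so each is at most $|\hat z|$ in modulus. Hence
\begin{equation}\label{ee}
|e-e^*|\le\frac{|\hat z|}{k^2},\qquad|e-e^*|\le\frac{2|e|^{1/2}|\hat z|}{k}+\frac{\hat z^2}{k^2}.
\end{equation}
From \eqref{err} and $|d|\le(1-\epsilon)a$ one has $e\dot w\le-\epsilon\Gamma(e)$ and $|\dot w|\le2a+k^3|e|$. Multiply the second bound in \eqref{ee} by $2a$ and the first by $k^3|e|$. Since $a/k^2\le1/k\le\eta^2$, we obtain
\[
e^*\dot w\le e\dot w+|e-e^*||\dot w|\le-\epsilon\Gamma(e)+5\eta\,\Gamma(e)^{1/2}|\hat z|+2\eta^2\hat z^2 .
\]
Furthermore,
\[
|r\hat ze|\le|r|\eta\,\Gamma(e)^{1/2}|\hat z|,\qquad
|\dot w\langle E,1\rangle|\le\int\big(2a|E|+k^3|e||E|\big)dm\le2\int\Gamma(E)\,dm+m_0\Gamma(e).
\]
Take $\eta$ so small that $(|r|+5\beta)\eta\,xy+2\beta\eta^2y^2\le x^2+\frac\mu2y^2$ for all real $x,y$. By the choice of $\beta$, \eqref{W1} becomes
\begin{equation}\label{W2}
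\dot W\le\sum_ip_i\Big(-\frac\mu2\hat z_i^2-\Lambda\Gamma_i(e_i)+2\int\Gamma_i(E_i)\,dm\Big)+4W\sum_i\dot k_i/k_i .
\end{equation}

\emph{Step 4: proof of (a).} Let $V=W+2\sum_ip_i\int\chi\Gamma_i(E_i)\,dm$. By \eqref{W2}, \eqref{conv2} and $\Lambda\ge2m_0+1$, between switchings
\begin{equation}\label{Va}
\dot V\le-\sum_ip_i\Big(\frac\mu2\hat z_i^2+\Gamma_i(e_i)\Big)+\varrho V,\qquad\varrho=\sum_i\Big(\frac{4\dot k_i}{k_i}+\frac{\dot a_i}{a_i}\Big).
\end{equation}
The gains are monotone, so $\exp\int_s^t\varrho\le(K^5/a_0)^n$. Also
\[
\Phi\le\Phi_i\le K^2\Phi,\qquad K^{-2}\Phi^*\le\Phi_i^*\le\Phi^*,\qquad a_0|x|\le\Gamma_i(x)\le K^3(|x|+2\Phi(x)).
\]
With \eqref{equiv} and \eqref{WW} these bounds give
\begin{equation}\label{VS}
C^{-1}K^{-2}S\le V\le CK^3S .
\end{equation}
Since $S$ is continuous, each of the at most $N_0$ switchings multiplies $V$ by at most $CK^5$.

Finally, $|\tilde X(1,t)|\le C|e|$, $|\tilde w|\le|z^*|\le|\hat z|+|z|$ and $z_i^2\le CK^2\Gamma_i(e_i)$. So the dissipated sum in \eqref{Va} is at least $C^{-1}K^{-2}(|\tilde X(1,t)|+|\tilde w|^2)$. Gronwall's inequality and \eqref{VS} prove (a).

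\emph{Step 5: proof of (b).} The gains are now equal and constant, so $\Gamma_i=\Gamma$, $\Phi_i$ and $\Phi_i^*$ do not depend on $i$ or $t$. By \eqref{equiv}, $W_0$ is within a factor $C_1$ of the continuous function $\int\Phi_i(|\tilde X|)\,dm+\beta\Phi_i^*(|\tilde w|)$. By \eqref{WW}, a switching multiplies $W$ by at most $J$. Let $t_l$ be the switching instants and put
\[
\omega(t)=\Omega\prod_{t-1<t_l\le t}J^{\,t-t_l-1},\qquad V=\omega W+b\int\chi\,\Gamma(|\tilde X|)\,dm .
\]
Then $1\le\omega\le\Omega$, and $\dot\omega\le N_0\Omega\ln J$ between switchings. At a switching $\omega$ is divided by $J$, so $V$ has no upward jumps. Between switchings, \eqref{W2}, \eqref{conv2}, \eqref{equiv} and the definitions of $b$ and $\Lambda$ give
\[
\dot V\le(N_0\Omega\ln J)W-\mathcal D,\qquad
\mathcal D=\frac\mu2\sum_ip_i\hat z_i^2+\Gamma(|\tilde X(1,t)|)+\int\Gamma(|\tilde X|)\,dm .
\]

It remains to compare $W$ with $\mathcal D$. From $\Gamma(x)\ge2(a_0K^3)^{1/2}|x|^{3/2}$ and $\Gamma(x)\ge K^3x^2$ we get $\Phi_i\le C\eta\Gamma$. The bounds \eqref{ee} give $\Gamma(e_i^*)\le2\Gamma(e_i)+4\hat z_i^2$, and \eqref{Phi} gives $\Phi_i^*(z_i^*)\le\Phi_i(e_i^*)$. Hence $W\le C\eta\mathcal D$, with $C$ independent of $k_*$ and of the gains. For small $\eta$ it follows that $\dot V\le-\mathcal D/2$. Also $V\le C\mathcal D$, because $\chi$ is bounded. Thus $\dot V\le-\gamma V$ with $\gamma>0$ independent of the gains. The present $V$ also satisfies \eqref{VS}, and (b) follows.\hfill$\square$

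\section{Proof of Lemma \ref{lem:ext}}

The profile need not vanish in finite time. We therefore repeatedly subtract a part of it that is invisible at the boundary, and treat the flux of that part as an additional disturbance. Put $B=C_0K^q\ge1$. The constants $C$ below do not depend on $K$.

\emph{Step 1: one subtraction.} Let $0<\tau\le\frac12$ and $[s',s'+\tau]\subset[s,s+1]$. Suppose that $(X,w,d)$ solves \eqref{err} on $[s',\infty)$ with the given gains, $|d_i|\le\Delta$ and $S(s')\le\tau^{12}$. We construct $s''\in(s',s'+\tau]$ and a solution $(X^+,w^+,d^+)$ on $[s'',\infty)$, with the same gains, such that
\begin{equation}\label{step}
X^+(1,\cdot)=X(1,\cdot),\qquad|d^+-d|\le C_2B\tau,\qquad S^+(s'')\le C_2B^2\tau^{13}.
\end{equation}
Here $S^+$ is \eqref{S} for the new solution, and $C_2\ge1$ is independent of $K$ and $\tau$.

By Lemma~\ref{lem:energy}(a), $S\le B\tau^{12}$ on $[s',s'+\tau]$, and the integral of $|\tilde X(1,\cdot)|+|\tilde w|^2$ over this interval is at most $B\tau^{12}$. The interval contains at least $1/(2\tau)$ nonoverlapping subintervals of length $\tau^2$. One of them, $I=[t_0,t_0+\tau^2]$, satisfies
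\begin{equation}\label{pigeon}
\int_I\big(|\tilde X(1,t)|+|\tilde w(t)|^2\big)\,dt\le2B\tau^{13}.
\end{equation}
Let $D(t)=\ee^{-(t-t_0)\cA}\tilde X(t_0)$, and let $g$ be its flux. Both take values in $\cK^\perp$. Define
\[
X^+=X-D,\qquad w^+=w-g,\qquad d^+=d-\dot g .
\]
Since $D(1,t)=0$, the signals $e$ and $z$ are unchanged, and the new triple solves \eqref{err} for $t>t_0$. One has $\|\tilde X(t_0)\|^2\le2S(t_0)\le2B\tau^{12}$. So \eqref{flux} gives
\begin{equation}\label{gsmall}
|g(t)|\le CB^{1/2}\tau^{9/2},\qquad|\dot g(t)|\le CB^{1/2}\tau^{5/2}\qquad\text{for all }t\ge t_0+\tau^2/2 .
\end{equation}

Integrating \eqref{dir} for $\tilde X$ over $I$ and using \eqref{pigeon} yields $\int_I\|\tilde X^+\|\,dt\le CB\tau^{13}$. Hence the second half of $I$ contains a time $s''$ with
\[
\|\tilde X^+(s'')\|+|\tilde w(s'')|^2\le CB\tau^{11}.
\]
At this time the three terms of $S^+$ satisfy
\begin{align*}
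\int\Phi(|\tilde X^+|)\,dm&\le C\big(\|\tilde X^+\|^{3/2}+\|\tilde X^+\|^2\big)\le CB^2\tau^{33/2},\\
\int\chi|\tilde X^+|\,dm&\le m_0\int_I|\tilde X(1,t)|\,dt\le CB\tau^{13},\\
\Phi^*(|\tilde w^+|)&\le C\big(|\tilde w|^3+|g|^3\big)\le CB^{3/2}\tau^{27/2}.
\end{align*}
The second line is \eqref{conv2} with $F=|\cdot|$, together with $\|\tilde X^+(t)\|\to0$ as $t\downarrow t_0$. The third line uses \eqref{Phi} and \eqref{gsmall}. These bounds and \eqref{gsmall} prove \eqref{step}.

\emph{Step 2: iteration.} Set
\[
\epsilon_0=\frac{\min\{2^{-12},(\Delta-\Delta_0)/2\}}{C_2},\qquad\tau_j=2^{-j}\epsilon_0B^{-2},\qquad\epsilon_*=\epsilon_0^{12}C_0^{-24}.
\]
The hypothesis of the lemma reads $S(s)\le\tau_0^{12}$. Moreover,
\[
C_2B^2\tau_j^{13}\le\tau_{j+1}^{12},\qquad\sum_{j\ge0}C_2B\tau_j\le\Delta-\Delta_0,\qquad\sum_{j\ge0}\tau_j\le1 .
\]
Step~1 can therefore be repeated indefinitely, starting from $s_0=s$. It produces times $s_j\le s+1$ and solutions of \eqref{err} on $[s_j,\infty)$. Each of these solutions has the original gains, the original boundary values $X(1,\cdot)$ and disturbances bounded by $\Delta$. Its size \eqref{S} at time $s_j$ is at most $\tau_j^{12}$.

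Fix $T>s+1$. The gains are bounded on $[s,T]$. Apply Lemma~\ref{lem:energy}(a) to the $j$-th solution on at most $\lceil T-s\rceil$ consecutive intervals of length at most one which cover $[s_j,T]$. This gives
\[
\int_{s+1}^T|\tilde X(1,t)|\,dt\le C_T\,\tau_j^{12},
\]
with $C_T$ independent of $j$. Let $j\to\infty$. Since $\tilde X(1,\cdot)$ is continuous and $T$ is arbitrary, $\tilde X(1,t)=0$ for all $t\ge s+1$.\hfill$\square$

\end{document}
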